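# A Short Proof of the Period Trade-Off for Data-Reserved Periodic Diffusion LMS in the Uniform Small Step-Size Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the data-reserved periodic diffusion least-mean-squares (LMS) algorithm of Lee, Kong, Song, and Kim, the nodes use every measurement but exchange estimates only once in $p$ time instants. Those authors showed that a longer period cannot lower the steady-state network mean-square deviation (MSD) over ideal links, and cannot raise the additional MSD caused by link noise. Their result concerns the standard small step-size model, with a common regressor covariance, a common stable step size, and a doubly stochastic combination matrix. Under the same conditions, we obtain both statements from one elementary observation. When the node errors are the columns of a matrix, adaptation is a contraction acting on the left and combination is a contraction acting on the right. The period only determines how many factors of each kind multiply a given noise sample. The proof needs no weighted variance relation, Kronecker product, trace identity, or semidefinite ordering. A two-node example shows that the ideal-link statement can fail if the small step-size approximation is removed.

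**INDEX TERMS** Adaptive networks, periodic diffusion LMS, mean-square deviation, noisy links, contraction.

## I. INTRODUCTION

Diffusion LMS lets a network estimate a common parameter by alternating local adaptation with averaging among neighbors [2], [3]. Averaging suppresses measurement noise, but each exchange costs energy and may introduce noise of its own. Lee *et al.* [1] introduced the data-reserved periodic diffusion LMS (DR-PDLMS) algorithm, which keeps all adaptation steps and only one combination step in $p$.

Their main result describes the effect of $p$. Let $\mathrm{MSD}^{(p)}$ be the steady-state network MSD over ideal links, and let $\mathcal S^{(p)}$ be the amount added by link noise. In the small step-size model, with a uniform data profile, a stable step size, and doubly stochastic weights, they prove [1, eqs. (67) and (74)] that

$$
\mathrm{MSD}^{(p_1)}\ge \mathrm{MSD}^{(p_2)}\quad\text{and}\quad \mathcal S^{(p_1)}\le \mathcal S^{(p_2)}\qquad\text{for } p_1>p_2\ge 1. \tag{1}
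$$

The topology and the noise variances are arbitrary.

This paper proves (1) by following individual noise samples. With a longer period, the measurement noise from $n$ instants ago has been averaged no more often, while the link noise from $j$ exchanges ago has been damped at least as often. Neither averaging nor damping can enlarge a sample, and their order is immaterial.

The contributions are as follows:

- Under the hypotheses of [1], we give one self-contained proof of both inequalities in (1). It consists of a norm bound (Lemma 1) and one unrolling of the error recursion.
- We show by example that the first inequality can fail for the unapproximated recursion, at arbitrarily small step sizes. The small step-size model is therefore part of the statement.

Section II discusses earlier work, and Section III recalls the algorithm. Sections IV and V contain the proof. Section VI compares it with the original, and the Appendix gives the example.

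*Notation:* Random quantities are set in boldface. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_2$ is the operator norm. Expectation is written $\mathrm E$, and $(\cdot)^*$ is the conjugate transpose.

## II. RELATED WORK

The only earlier proof of (1) that we know is in [1, Sec. VI]. It expands the MSD as a series of traces and determines the sign of each term of a difference of two such series. Similar comparisons of diffusion strategies appear in Sayed [3, Sec. 7] and in Tu and Sayed [4], and the link-noise series comes from Zhao, Tu, and Sayed [5]. We keep the idea of a termwise comparison. The exponent $1+\lfloor n/p\rfloor$ used below already occurs in [1, eq. (61)]. The difference is that we obtain each term directly as the mean square of one propagated noise sample, so no sign calculation remains.

Periodic communication is also studied under the name of local updates. Li *et al.* [6] give error bounds that grow with the period, although upper bounds do not order the errors themselves. Rizk, Yuan, and Sayed [7] derive an MSD expression for diffusion with local updates and partial participation.

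Our tools are standard. Arranging the iterates as columns and unrolling the recursion is common in decentralized optimization; see, e.g., Neglia *et al.* [8]. Vogels, Hendrikx, and Jaggi [9] use a damped and averaged noise process, essentially the case $M=p=1$ of (6) with ideal links, to measure the benefit of averaging. That a doubly stochastic matrix is a Euclidean contraction is classical, and we include its one-line proof.

## III. PROBLEM FORMULATION

At each time $i\ge1$, node $k\in\{1,\dots,N\}$ observes a complex $1\times M$ regressor $\boldsymbol u_{k,i}$ and the scalar

$$
\boldsymbol d_k(i)=\boldsymbol u_{k,i}w^o+\boldsymbol v_k(i), \tag{2}
$$

where $w^o$ is unknown. The initial estimates are deterministic. For every $i$, each node adapts:

$$
\boldsymbol w_k\leftarrow \boldsymbol w_k+\mu\,\boldsymbol u_{k,i}^*\big(\boldsymbol d_k(i)-\boldsymbol u_{k,i}\boldsymbol w_k\big). \tag{3}
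$$

If $p$ divides $i$, the nodes then combine simultaneously:

$$
\boldsymbol w_k\leftarrow\sum_{l=1}^N a_{l,k}\boldsymbol w_l+\boldsymbol v^{(\psi)}_{k,i}. \tag{4}
$$

Here $A=[a_{l,k}]$ is the combination matrix, and $\boldsymbol v^{(\psi)}_{k,i}$ is the aggregate link noise at node $k$. The links are *ideal* if this noise is zero.

In [1], a node stores its data and performs the $p$ adaptations together just before combining. This produces the same estimate $\boldsymbol w_{k,i}$ at each multiple $i$ of $p$, and that estimate is held until the next exchange. The steady-state network MSD is thus the limit of $\frac1N\sum_k\mathrm E\|w^o-\boldsymbol w_{k,i}\|^2$ along the multiples of $p$.

## IV. MEAN-SQUARE PERFORMANCE ANALYSIS

### A. ASSUMPTIONS AND MATRICES

By (2) and (3), adaptation changes the error $\tilde{\boldsymbol w}_k=w^o-\boldsymbol w_k$ according to

$$
\tilde{\boldsymbol w}_k\leftarrow (I-\mu\,\boldsymbol u_{k,i}^*\boldsymbol u_{k,i})\tilde{\boldsymbol w}_k-\mu\,\boldsymbol u_{k,i}^*\boldsymbol v_k(i). \tag{5}
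$$

We work in the setting of [1, Sec. VI].

*Assumption 1 (data):* The regressors and the measurement noise are spatially independent and temporally white. The noise has mean zero and variance $\sigma_{v,k}^2$, and it is independent of the regressors.

*Assumption 2 (links):* The vector of all link noises has mean zero, is temporally white with a fixed covariance, and is independent of the regressors and the measurement noise. This includes the Gaussian noise of [1], whose entries are uncorrelated with variance $\sigma_{\psi,k}^2$ at node $k$.

*Assumption 3 (uniform profile):* For all $k$ and $i$, $\mathrm E\,\boldsymbol u_{k,i}^*\boldsymbol u_{k,i}=R_u>0$. The common step size satisfies $0<\mu<2/\lambda_{\max}(R_u)$. The matrix $A$ is doubly stochastic: its entries are nonnegative, and its rows and columns sum to one.

*Assumption 4 (small step-size model):* The factor $I-\mu\,\boldsymbol u_{k,i}^*\boldsymbol u_{k,i}$ in (5) is replaced by its mean $H=I-\mu R_u$.

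Assumption 4 is the approximation made in [1, eq. (53)]. We make no other.

Let $\tilde{\boldsymbol W}$, $\boldsymbol G_i$, and $\boldsymbol V_i$ be the $M\times N$ matrices whose $k$th columns are $\tilde{\boldsymbol w}_k$, $\mu\,\boldsymbol u_{k,i}^*\boldsymbol v_k(i)$, and $\boldsymbol v^{(\psi)}_{k,i}$, respectively. Since the columns of $A$ sum to one, the two steps become

$$
\text{adaptation: }\ \tilde{\boldsymbol W}\leftarrow H\tilde{\boldsymbol W}-\boldsymbol G_i,\qquad
\text{combination: }\ \tilde{\boldsymbol W}\leftarrow \tilde{\boldsymbol W}A-\boldsymbol V_i. \tag{6}
$$

By Assumptions 1 and 2, the noise matrices have mean zero, and any two distinct ones are uncorrelated. Their covariances do not depend on $i$, so we drop the time index inside mean squares.

### B. CONTRACTION

**Lemma 1:** Under Assumption 3, $h=\|H\|_2<1$. For every $M\times N$ matrix $Y$, the quantity $\|H^nYA^j\|$ is nonincreasing in each of the integers $n,j\ge0$ and is at most $h^n\|Y\|$.

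*Proof:* The matrix $H$ is Hermitian with eigenvalues in $(-1,1)$, so $h<1$. Let $X$ have columns $x_1,\dots,x_N$. Then $\|HX\|\le h\|X\|$. By convexity, using first the column sums and then the row sums of $A$,

$$
\|XA\|^2=\sum_k\Big\|\sum_l a_{l,k}x_l\Big\|^2\le\sum_k\sum_l a_{l,k}\|x_l\|^2=\|X\|^2. \tag{7}
$$

Apply these two bounds to $X=H^nYA^j$. ∎

### C. STEADY-STATE BEHAVIOR

Consider the error just after the combination at time $i=qp$. Since entering (6), the sample $\boldsymbol G_{i-n}$ has passed through $n$ adaptations and through the combinations at times $i,i-p,\dots,i-\lfloor n/p\rfloor p$. The sample $\boldsymbol V_{i-jp}$ has passed through $jp$ adaptations and $j$ combinations. The factors $H$ collect on the left and the factors $A$ on the right, so

$$
\tilde{\boldsymbol W}_i=H^i\tilde W_0A^{q}-\sum_{n=0}^{i-1}H^n\boldsymbol G_{i-n}A^{1+\lfloor n/p\rfloor}-\sum_{j=0}^{q-1}H^{jp}\boldsymbol V_{i-jp}A^j. \tag{8}
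$$

The first term is deterministic, and the others have mean zero and are uncorrelated. Their mean squares therefore add. By Lemma 1, the first term tends to zero as $q\to\infty$, and the two sums of mean squares are dominated by convergent geometric series. Hence $\frac1N\mathrm E\|\tilde{\boldsymbol W}_i\|^2$ converges to $\mathrm{MSD}^{(p)}+\mathcal S^{(p)}$, where

$$
\mathrm{MSD}^{(p)}=\frac1N\sum_{n=0}^\infty\mathrm E\big\|H^n\boldsymbol GA^{1+\lfloor n/p\rfloor}\big\|^2,\qquad
\mathcal S^{(p)}=\frac1N\sum_{j=0}^\infty\mathrm E\big\|H^{jp}\boldsymbol VA^{j}\big\|^2. \tag{9}
$$

## V. PERFORMANCE COMPARISON

### A. EFFECT OF THE PERIOD OVER IDEAL AND NOISY LINKS

**Theorem 1 (Lee *et al.* [1]):** Under Assumptions 1–4, for all integers $p_1>p_2\ge1$,

$$
\mathrm{MSD}^{(p_1)}\ge\mathrm{MSD}^{(p_2)}\qquad\text{and}\qquad\mathcal S^{(p_1)}\le\mathcal S^{(p_2)}.
$$

*Proof:* In the first series of (9), $p$ appears only in the exponent of $A$, which is nonincreasing in $p$. In the second, it appears only in the exponent of $H$, which is nondecreasing in $p$. By Lemma 1, every term of the first series is nondecreasing in $p$, and every term of the second is nonincreasing. ∎

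### B. REMARKS

The proof does not depend on the following remarks.

*1) Agreement with the original quantities.* When columns are stacked, the map $Y\mapsto H^pYA$ becomes the matrix $\mathcal B_p$ of [1, eq. (55)]. The covariances of $H^m\boldsymbol GA$ and $\boldsymbol V$ become the matrices $\mathcal Y_m$ and $\mathcal R_v^{(\psi)}$ of that paper. Thus

$$
\mathrm{Tr}\big[\mathcal B_p^j\mathcal Y_m\mathcal B_p^{*j}\big]=\mathrm E\|H^{jp+m}\boldsymbol GA^{j+1}\|^2,\qquad
\mathrm{Tr}\big[\mathcal B_p^j\mathcal R_v^{(\psi)}\mathcal B_p^{*j}\big]=\mathrm E\|H^{jp}\boldsymbol VA^j\|^2.
$$

With $n=jp+m$ and $0\le m<p$, the series in (9) are exactly those in [1, eqs. (54) and (72)].

*2) Strong link noise.* Under Assumptions 1–4, take the link noise of [1] with some $\sigma_{\psi,k}^2>0$, and suppose that $H\ne0$. Then

$$
\mathrm E\|H^p\boldsymbol VA\|^2=\|H^p\|^2\sum_{k,l}\sigma_{\psi,k}^2a_{k,l}^2
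$$

is positive and strictly decreasing in $p$. This is the term $j=1$ in (9), so $\mathcal S^{(p_1)}<\mathcal S^{(p_2)}$. Multiplying all link variances by $t$ multiplies this gap by $t$ and leaves $\mathrm{MSD}^{(p)}$ unchanged. For large $t$, the longer period therefore has the smaller total MSD, in agreement with the simulation in [1, Fig. 7].

*3) Stability without a uniform profile.* In the small step-size model, convergence needs only nonnegative weights with unit column sums, $R_{u,k}>0$, and $0<\mu_k<2/\lambda_{\max}(R_{u,k})$ at each node, as in [1, eq. (51)]. Adaptation multiplies the largest column norm of a propagated sample by at most $\bar h=\max_k\|I-\mu_kR_{u,k}\|_2<1$, and combination does not increase it. The initial error therefore vanishes, and a noise sample of age $n$ contributes $O(\bar h^{2n})$ to the MSD. This is the usual block maximum norm argument [3, App. D].

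## VI. DISCUSSION AND CONCLUSIONS

Under Assumptions 1–4, both sides of the trade-off in DR-PDLMS follow from the monotonicity of $\|H^nYA^j\|$ in its two exponents. The table shows which steps of the original argument this replaces. Equation numbers in the middle column refer to [1].

| Task | Proof in [1] | Present proof |
|---|---|---|
| Obtain the steady state | Weighted variance relation (31), (53), (54); link term (71) taken from [5] | Unrolling (8) |
| Separate the network from the filter | Kronecker and trace factorizations (58)–(62) | $H$ and $A$ act on opposite sides |
| Compare periods over ideal links | Trace rearrangement (63), a cited semidefinite inequality (64), a congruence lemma (65) proved in an appendix, and trace positivity (66) | Lemma 1 |
| Compare the link-noise terms | A second factorization (73) and an eigenvalue comparison | Lemma 1 |

The original factorizations use the Kronecker structure of the noise covariances. Lemma 1 holds for each realization of the noise, so our argument applies to (6) with arbitrary correlations among the entries of $\boldsymbol G_i$, and likewise of $\boldsymbol V_i$.

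The argument does require every adaptation to apply the same matrix $H$ at every node. The unapproximated recursion (5) lacks this property, and the Appendix shows that the first inequality in (1) can then be reversed. We do not address which additional conditions on the regressors or the weights would restore it.

## APPENDIX
## AN EXAMPLE WITHOUT ASSUMPTION 4

Take $N=2$, $M=1$, ideal links, and $A=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. Let $\boldsymbol u_{1,i}=\pm1$ with equal probability, and let $\boldsymbol u_{2,i}$ be real standard Gaussian. Let $\sigma_{v,1}^2=1$ and $\sigma_{v,2}^2=0$, with all samples independent. For $0<\mu<2/3$, Assumptions 1–3 hold with $R_u=1$.

Under (5), adaptation at node $k$ maps the mean-square error $m$ to $b_km+\mu^2\sigma_{v,k}^2$, where

$$
b_1=(1-\mu)^2,\qquad b_2=1-2\mu+3\mu^2,\qquad 0<b_1<b_2<1.
$$

Combination swaps the two errors. Put $x=b_1^p$, $y=b_2^p$, and $c=\mu^2/(1-b_1)$. The mean-square errors just before a swap converge to the solution of

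$$
m_1=xm_2+c(1-x),\qquad m_2=ym_1.
$$

The exact steady-state network MSD is therefore

$$
\frac{m_1+m_2}{2}=\frac c2\left(1+\frac{y-x}{1-xy}\right).
$$

Doubling $p$ replaces $(x,y)$ by $(x^2,y^2)$. This multiplies the positive fraction $(y-x)/(1-xy)$ by $(x+y)/(1+xy)$, which is less than one because $(1-x)(1-y)>0$. The exact MSD is thus strictly smaller at period $2p$ than at period $p$, for every $0<\mu<2/3$. Under Assumption 4, $b_2$ is replaced by $b_1$, and the MSD equals $c/2$ for all $p$.
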